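# OCCUPATION MEASURES FOR CONTROLLED MARKOV PROCESSES: CHARACTERIZATION WITHOUT RELAXED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear equations of Bhatt and Borkar characterize the occupation measures of a controlled Markov process only after relaxed controls are admitted. We study when this qualification can be dropped, for Borel generators on a Polish space whose domain is an algebra separating points and whose carré du champ is nonnegative. All solutions of the discounted equations are occupation measures of ordinary controls if and only if all of them have a lower semicontinuity property in $L^1$. We verify this property in two cases: for controls dominated by the noise, on any Polish space, and for finite-dimensional diffusions with controlled drift and covariance whose conditionally averaged covariance is nonsingular. In both cases every solution of the ergodic, discounted or finite-horizon equation is reproduced exactly, as a joint law of state and control, by an ordinary control in the weak formulation. No convexity or continuity is assumed.

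*Key words and phrases.* Controlled martingale problems, occupation measures, ordinary controls, compensated compactness, Markovian projection.

## 1. Introduction.

### 1.1. *An overview.*

An ergodic occupation measure is the law $\mu$ of $(X(t),u(t))$ for a stationary solution of a controlled martingale problem. It satisfies $\int Af\,d\mu=0$. The main theorem of Bhatt and Borkar (1996), their Theorem 2.1, is a converse on Polish spaces, and they deduce its discounted and finite-horizon versions. It builds on Echeverría (1982), Stockbridge (1990) and Bhatt and Karandikar (1993). As the authors point out, the converse comes with a qualification: the control it produces is *relaxed*, that is, $\mathscr P(U)$-valued. Thus it does not say whether $\mu$ is an occupation measure of the original problem.

The later versions of the theorem keep this qualification. Kurtz and Stockbridge (1998, 2001) allow noncompact control spaces, unbounded generators, singular controls and certain discontinuous generators, always with relaxed controls. Ordinary controls have been recovered in two ways. The chattering lemma gives approximations [El Karoui, Nguyen and Jeanblanc-Picqué (1987)]. Convexity conditions of Filippov type give an ordinary control with the same state process and no larger cost [Haussmann and Lepeltier (1990), Dufour and Stockbridge (2012), Kurtz and Stockbridge (2017)]. Neither preserves $\mu$ in general.

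Here we attain $\mu$ itself by an ordinary control. Under the algebraic Conditions 1 and 2 below, which are weaker than the hypotheses of Bhatt and Borkar, we prove the following.

1. The qualification can be dropped for all solutions comparable to a given one if and only if they all have the semicontinuity property (L) of Section 1.3 (Theorem 2.2).
2. It can be dropped for every solution if the effect of the control is dominated by the noise (Theorem 3.1). The state space may be infinite-dimensional and the noise degenerate.
3. For diffusions in $\mathbb R^d$ with Borel controlled drift and covariance, it can be dropped whenever the covariance, averaged over the control given the state, is almost everywhere nonsingular (Theorem 3.2). The covariance of every individual control may be singular.

Some hypothesis is needed; see Example 3 and Remark 3.1. Our controls use additional randomness, and we make no claim that they are feedback controls or that the resulting process is Markov.

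The third result gives a converse to the mimicking theorem of Gyöngy (1986) and Brunick and Shreve (2013). It describes the possible joint marginals of an Itô process and its coefficients, under the same nonsingularity condition (Corollary 3.1). The closest work in this direction concerns inversion of the Markovian projection [Jourdain and Zhou (2020), Lacker, Shkolnikov and Zhang (2020), arXiv:2612.49511]. There the dynamics of a volatility factor are prescribed and the joint law is unknown. Here the joint law is prescribed and the dynamics are to be found.

Section 2 proves the criterion. The idea is to split $\mu$ repeatedly into pieces on which the control is almost determined, and to add the labels of the pieces to the state. Section 3 verifies the criterion, and Section 4 lists some open questions.

### 1.2. *Notation.*

The state space $E$ and the control space $U$ are Polish. We write $\mathscr P(S)$ for the probability measures on $S$, $\mathscr L(\cdot)$ for a law, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the $L^1$ norm of the measure under discussion. A measure $\mu\in\mathscr P(E\times U)$ is disintegrated as $\mu_1(dx)v(x,du)$. We put $a:D^2f=\sum a^{jk}\partial_j\partial_kf$ and $\operatorname{sign}0=1$.

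### 1.3. *Problem framework.*

Let $A$ be a linear map from a space $\mathscr D$ of bounded Borel functions on $E$ to the real Borel functions on $E\times U$. The following two conditions are in force throughout.

CONDITION 1. $\mathscr D$ is an algebra which contains the constants and a countable family separating the points of $E$, and $A1=0$.

CONDITION 2. $\Gamma f:=A(f^2)-2fAf\ge0$ for all $f\in\mathscr D$.

Both follow from the hypotheses of Bhatt and Borkar (1996). For Condition 2, apply their r.c.l.l. solution starting at $x$ to $(f-f(x))^2$. By Condition 1 and the monotone class theorem, $\mathscr D$ is dense in $L^1$ of every finite measure on $E$.

DEFINITION 1.1. An *ordinary solution* for $(A,\nu)$ is an $E\times U$-valued process $(X(\cdot),u(\cdot))$, progressive for some filtration, such that $\mathscr L(X(0))=\nu$ and, for each $f\in\mathscr D$,
$$M^f(t)=f(X(t))-\int_0^tAf(X(s),u(s))\,ds$$
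is a martingale along a set of times $T_f$ which contains $0$ and has full Lebesgue measure. It is *stationary* if the pair is a stationary process and $T_f=[0,\infty)$ for all $f$.

A null set of times is also excluded in Definition 1.2 of Bhatt and Borkar (1996). For diffusions with integrable coefficients it can be removed; see the proof of Corollary 3.1.

The ergodic, discounted and finite-horizon equations are, respectively,
$$\int Af\,d\mu=0,\tag{1.1}$$
$$\int Af\,d\mu=\alpha\Big(\int f\,d\mu-\int f\,d\nu\Big),\tag{1.2}$$
$$\int_0^T\!\!\int\big(g'(t)f+g(t)Af\big)\,d\mu(t)\,dt=-g(0)\int f\,d\nu.\tag{1.3}$$
They are required for all $f\in\mathscr D$ and $g\in C_c^\infty([0,T))$. Here $\alpha>0$, $\nu\in\mathscr P(E)$, and $\mu$, $\mu(t)\in\mathscr P(E\times U)$, with $\mu(\cdot)$ measurable. Integrability of each $Af$, for $\mu$ or $\mu(t)\,dt$, is part of the equation. A solution of (1.1) solves (1.2) with $\nu=\mu_1$.

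DEFINITION 1.2. A solution is *attained* if:

(i) for (1.1), some stationary ordinary solution has $\mathscr L(X(t),u(t))=\mu$;

(ii) for (1.2), some ordinary solution for $(A,\nu)$ has $\alpha\int_0^\infty e^{-\alpha t}\mathscr L(X(t),u(t))\,dt=\mu$;

(iii) for (1.3), some ordinary solution for $(A,\nu)$ on $[0,T)$ has $\mathscr L(X(t),u(t))=\mu(t)$ for a.a. $t$.

We say that $\mu$ has *property* (L) if
$$\liminf_{n\to\infty}\int|h+Af_n|\,d\mu\ \ge\ \int|h|\,d\mu\tag{L}$$
whenever $h\in L^1(\mu)$, $f_n\in\mathscr D$ and $\|f_n\|\to0$.

### 1.4. *Examples.*

EXAMPLE 1. Let $E=\mathbb R^d$, let $\mathscr D$ be spanned by the constants and $C_c^\infty(\mathbb R^d)$, and let
$$Af=a(x,u):D^2f+b(x,u)\cdot\nabla f,$$
with $a,b$ Borel and $a$ symmetric nonnegative definite. Integrability of all $Af$ means that $a$ and $b$ are integrable over $K\times U$ for every compact $K$.

EXAMPLE 2. Let $E$ be a separable Hilbert space and $A$ the generator of $dX=m(X,u)\,dt+\sigma(X)\,dW$, with Borel coefficients. It acts on the algebra generated by the constants and the $C_c^\infty$ functions of finitely many coordinates. Here $\Gamma f=|\sigma^*\nabla f|^2$. One may add an uncontrolled diagonal linear drift, possibly unbounded, and jumps with a finite controlled rate and a controlled distribution.

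EXAMPLE 3. In Example 1 take $d=1$, $U=\{-1,1\}$ and $Af=uf'$. The measure $\mu=\delta_0\otimes\frac12(\delta_{-1}+\delta_1)$ solves (1.1). Property (L) fails for $h=-u$ and $f_n=n^{-1}\chi(x)\sin nx$, where $\chi\in C_c^\infty$ and $\chi(0)=1$. By Lemma 2.2 below, $\mu$ is not attained.

## 2. Characterization of occupation measures.

### 2.1. *The uncontrolled problem.*

We first need a measurable version of Echeverría's theorem. In this subsection $S$ is a standard Borel space, $\mu\in\mathscr P(S)$, and $\mathscr D$ is an algebra of bounded Borel functions on $S$ containing the constants. The map $A:\mathscr D\to L^1(\mu)$ is linear, $A1=0$, and $\Gamma f\ge0$ $\mu$-a.e. for each $f$. Definitions 1.1 and 1.2 are read with an $S$-valued process $Z$ in place of both $X$ and $(X,u)$.

LEMMA 2.1. *If $c$ is a polynomial that is convex on $\mathbb R$, then $Ac(f)\ge c'(f)Af$ $\mu$-a.e. for every $f\in\mathscr D$.*

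PROOF. Fix versions of $A(f^k)$, $k\ge1$, and extend linearly to polynomials in $f$. Outside a single null set, $\Gamma q(f)\ge0$ for all polynomials $q$ with rational coefficients, and hence for all polynomials.

Fix $s$ outside this set and put $y=f(s)$. The polynomial $c(z)-c(y)-c'(y)(z-y)$ is nonnegative and vanishes at $y$. So it equals $q_1^2+q_2^2$ with $q_1(y)=q_2(y)=0$. Therefore
$$Ac(f)(s)-c'(y)Af(s)=\Gamma q_1(f)(s)+\Gamma q_2(f)(s)\ge0.\qquad\square$$

Given $|z_0|<R$, we shall use the polynomials
$$\gamma_N(z)=c_N\int_{-R}^z\Big(1-\frac{(y-z_0)^2}{4R^2}\Big)^{2N}dy,\qquad\gamma_N(R)=1.\tag{2.1}$$
They are nondecreasing on $\mathbb R$. On $[-R,R]$ they take values in $[0,1]$ and converge to $I_{\{z>z_0\}}$, uniformly away from $z_0$.

THEOREM 2.1. *Suppose that $\mathscr D$ is dense in $L^1(\mu)$. If $\mu$ solves (1.1), or (1.2) with $\nu\in\mathscr P(S)$, then it is attained.*

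PROOF. We treat (1.1) as the case $\nu=\mu$, $\alpha=1$. Let $0<\delta\le1/(2\alpha)$ and $m=(1-\alpha\delta)\mu+\alpha\delta\nu$. By (1.2), $\int(g-\delta Ag)\,d\mu=\int g\,dm$ for $g\in\mathscr D$.

Step 1. *An inequality for maxima*: We claim that for $f_1,\dots,f_n\in\mathscr D$,
$$\int\max_i(f_i-\delta Af_i)\,d\mu\ge\int\max_if_i\,dm.\tag{2.2}$$
Let $d=f_1-f_2$ and $\varepsilon>0$. Use (2.1) with $z_0=0$ and $R>\|d\|$, and put $c(z)=\int_0^z(2\gamma_N-1)$. For large $N$, the function $g=\frac12(f_1+f_2+c(d))\in\mathscr D$ satisfies $g\ge\max(f_1,f_2)-\varepsilon$.

Put $\theta=\frac12(1+c'(d))\in[0,1]$. Convexity and $c(0)=0$ give $g\le\theta f_1+(1-\theta)f_2$. Lemma 2.1 gives $Ag\ge\theta Af_1+(1-\theta)Af_2$. Hence
$$g-\delta Ag\le\max_{i=1,2}(f_i-\delta Af_i)\quad\mu\text{-a.e.}$$
By induction there is $g\in\mathscr D$ with $g\ge\max_if_i-n\varepsilon$ everywhere and $g-\delta Ag\le\max_i(f_i-\delta Af_i)$ a.e. Integrating proves (2.2).

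Step 2. *A Markov chain*: We use the Hahn–Banach argument of Strassen (1965) and Echeverría (1982). Consider the simple functions $H=\sum I_{B_i}\otimes g_i$ from $S$ to $L^1(\mu)$, where the nonempty Borel sets $B_i$ partition $S$. The functional $\mathsf p(H)=\int\max_ig_i\,d\mu$ is sublinear. On the subspace where $g_i=f_i-\delta Af_i$ with $f_i\in\mathscr D$, put $\Lambda H=\sum\int_{B_i}f_i\,dm$. By (2.2), $\Lambda$ is well defined and $\Lambda\le\mathsf p$. Extend it linearly, keeping this bound.

The extension is positive, $\Lambda(1\otimes g)=\int g\,d\mu$ and $\Lambda(I_B\otimes1)=m(B)$. Hence $\int_BKg\,dm=\Lambda(I_B\otimes g)$ defines a positive operator $K:L^1(\mu)\to L^1(m)$ which preserves integrals and constants. As $S$ is standard Borel, $K$ is given by a transition function. It satisfies
$$mK=\mu,\qquad K(f-\delta Af)=f\quad m\text{-a.e.}$$
Let $(Z_k)$ be the chain with transition function $K$ and initial law $\nu$. Iterating $mK=\mu$ gives
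$$\mu=\sum_{k\ge1}\alpha\delta(1-\alpha\delta)^{k-1}\mathscr L(Z_k).\tag{2.3}$$
In particular $\mathscr L(Z_k)\ll m$ for all $k$, so $f(Z_k)-\delta\sum_{j=1}^kAf(Z_j)$ is a martingale.

Step 3. *Compactness*: Put $Z^\delta(t)=Z_{\lceil t/\delta\rceil}$. By (2.3),
$$\mathbb E\int_0^T|g(Z^\delta(t))|\,dt\le C_T\|g\|_{L^1(\mu)},\tag{2.4}$$
uniformly in $\delta$. The martingale property for $f$ and $f^2$ then gives, for $r\le1$,
$$\mathbb E\int_0^T\big(f(Z^\delta(t+r))-f(Z^\delta(t))\big)^2dt\le C_{T,f}(r+\delta).$$
Identify $S$ with a Borel subset of $[0,1]$, and approximate the identity function by elements of $\mathscr D$. By (2.4),
$$\mathbb E\int_0^T|Z^\delta(t+r)-Z^\delta(t)|\,dt\to0\quad\text{as }r,\delta\to0.$$
Moving averages of the paths over windows of fixed length lie in a compact subset of $L^1_{\rm loc}([0,\infty))$. Therefore, along a subsequence of $\delta=2^{-n}$, the pair $(Z^\delta(0),Z^\delta(\cdot))$ converges in law in $[0,1]\times L^1_{\rm loc}$ to a pair $(Z(0),\zeta)$. We have $\mathscr L(Z(0))=\nu$, and by (2.3) the discounted occupation measure of $\zeta$ is $\mu$.

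For $t>0$ let $Z(t)=\limsup_nn\int_{(t-1/n)^+}^t\zeta$, replaced by a fixed point of $S$ if this value is not in $S$. Then $Z=\zeta$ for a.a. $t$, almost surely. Moreover $Z$ is progressive for $\mathscr F_t=\sigma(Z(0),\zeta|_{[0,t]})$.

Step 4. *The martingale property*: Let $G$ be a bounded continuous function of $(Z(0),\zeta|_{[0,s]})$. Let $\chi\in C_c^1([0,\infty))$, with support in $(s,\infty)$ if $s>0$. Then
$$\mathbb E\Big[G\Big(\chi(0)f(Z(0))+\int_0^\infty(\chi'f+\chi Af)(Z(t))\,dt\Big)\Big]=0.$$
Indeed, this holds for $Z^\delta$ up to $O(\delta)$. To pass to the limit, approximate $f$ in $L^1(\mu+\nu)$ and $Af$ in $L^1(\mu)$ by continuous functions, and use (2.4).

Thus $\mathbb E[GM^f(t)]$ is a.e. constant for $t>s$. If $s=0$, the constant is $\mathbb E[Gf(Z(0))]$. It follows that $M^f$ is a martingale along the set $T_f$ consisting of $0$ and the right Lebesgue points of $t\mapsto M^f(t)\in L^1(P)$.

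If $\nu=\mu$, the chains are stationary, so the law of $\zeta$ is shift invariant. Then $Z$ is stationary on $(0,\infty)$ with marginal $\mu$. Stationarity and the continuity of translations in $L^1_{\rm loc}$ make $t\mapsto M^f(t)$ continuous in $L^1(P)$ for $t>0$. Hence $Z(1+\cdot)$ is a stationary solution. □

Returning to the controlled problem, we can apply Theorem 2.1 on $E$ to $\mu_1$ and
$$\overline Af(x)=\int Af(x,u)\,v(x,du).$$

COROLLARY 2.1. *Under Conditions 1 and 2, every solution of (1.1) or (1.2) is the occupation measure of a relaxed solution with control $v(X(t),\cdot)$, stationary in the case of (1.1).*

This already contains Theorems 2.1 and 2.2 of Bhatt and Borkar (1996). To obtain an ordinary control we must work on $S=E\times U$, where $\mathscr D$ is not dense in $L^1(\mu)$. The next lemma does not assume density.

LEMMA 2.2. *Suppose that a solution $\mu$ of (1.1) or (1.2) is attained. Let $\Phi$ be the set of Borel functions $\varphi$ with $|\varphi|\le1$ such that $|\int\varphi Af\,d\mu|\le C_\varphi\|f\|$ for all $f\in\mathscr D$. Then $\Phi$ is $L^1(\mu)$-dense in the unit ball of $L^\infty(\mu)$, and $\mu$ has property* (L).

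PROOF. In either case $\mu$ is the discounted occupation measure of a solution $Z$. For $|\eta|\le1$ and $\tau>0$, define $\varphi_\tau$ by
$$\int\varphi_\tau g\,d\mu=\frac\alpha\tau\,\mathbb E\int_0^\infty\eta(Z(t))\int_t^{t+\tau}e^{-\alpha r}g(Z(r))\,dr\,dt.$$
The right side is bounded by $\|g\|_1$, so $|\varphi_\tau|\le1$. For $g=Af$ and a.a. $t$, the conditional expectation of the inner integral given $\mathscr F_t$ is bounded by $e^{-\alpha t}(2+\alpha\tau)\|f\|$. Thus $\varphi_\tau\in\Phi$.

Continuity of translations gives $\varphi_\tau\to\eta$ weak* as $\tau\to0$. Since $\Phi$ is convex, its weak and norm closures in $L^1$ agree, which proves density. Finally, the left side of (L) is at least $\int\varphi h\,d\mu$ for every $\varphi\in\Phi$. □

### 2.2. *The ergodic and discounted problems.*

Let $\mathscr S$ be the set of $\mu\in\mathscr P(E\times U)$ which solve (1.2) for some $\alpha$ and $\nu$. For $\mu\in\mathscr S$, let $\mathscr S(\mu)$ consist of the elements of $\mathscr S$ having a density with respect to $\mu$ that is bounded and bounded away from zero.

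THEOREM 2.2. *Assume Conditions 1 and 2, and let $\mu\in\mathscr S$. The following are equivalent:*

(i) *every element of $\mathscr S(\mu)$ has property* (L);

(ii) *every element of $\mathscr S(\mu)$ is attained, for each equation (1.1) or (1.2) that it solves.*

*In particular, all solutions of all the equations (1.1) and (1.2) are attained if and only if they all have property* (L).

PROOF. Lemma 2.2 shows that (ii) implies (i). Assume (i). Since $\mathscr S(\mu')=\mathscr S(\mu)$ for $\mu'\in\mathscr S(\mu)$, it suffices to attain $\mu$. Put
$$A'f=Af+\alpha\Big(\int f\,d\nu-f\Big),$$
where now $\alpha=0$ in the case of (1.1). Then $A'$ satisfies Conditions 1 and 2, and $\int A'f\,d\mu=0$.

Call a Borel function $\varphi$ on $E\times U$ *admissible* if $0<\inf\varphi\le\varphi\le1$ and there is a bounded Borel function $\psi$ on $E$ with
$$\int\varphi A'f\,d\mu=\int f\psi\,d\mu_1,\qquad f\in\mathscr D.\tag{2.5}$$
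Such a $\psi$ exists exactly when the left side is bounded by a multiple of $\int|f|\,d\mu_1$.

Let $\varphi$ be admissible and $m=\varphi\mu$, with mass $|m|$ and marginal $m_1$ on $E$. Then $m/|m|$ solves (1.2) with parameters $\alpha'$ and $\nu'$, where
$$\alpha'|m|\,\nu'=(\alpha'-\alpha)m_1-\psi\mu_1+\alpha|m|\,\nu.$$
For large $\alpha'$ this defines a probability measure $\nu'$, since $\int\psi\,d\mu_1=0$. By (i), $m$ therefore has property (L). Also $|\int A'f\,dm|\le C_0\|f\|_1$ for some $C_0$, where $\|\cdot\|_1$ refers to $m$ in Steps 1 and 2.

Step 1. *Passing from uniform to $L^1$ convergence*: We claim that if $|h|=1$ and $\|f_n\|_1\to0$, then
$$\liminf_n\int|h+A'f_n|\,dm\ge|m|.\tag{2.6}$$
We truncate, in the manner of Boccardo and Gallouët (1989). Let $f\in\mathscr D$ and $r>0$. Use (2.1) with $z_0=2r$ and $R>\max(\|f\|,2r)$, and put
$$c(z)=\frac1{1+\gamma_N(0)}\int_0^z\gamma_N,\qquad k(z)=c'(z)+c'(-z),\qquad\Theta(z)=z-c(z)+c(-z).$$
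On $[-R,R]$ we have $c'\ge0$, $k\le1$ and $|c(z)|\le|z|$. For large $N$, we also have $|\Theta|\le3r$ on $[-R,R]$ and $k\le r$ on $[-r,r]$.

By Lemma 2.1, the functions $R_\pm=A'c(\pm f)\mp c'(\pm f)A'f$ are nonnegative. They satisfy
$$A'\Theta(f)=(1-k(f))A'f-R_++R_-,$$
$$\int(R_++R_-)\,dm\le2C_0\|f\|_1+\int k(f)|A'f|\,dm.$$
Now $|h+(1-k)y|+k|y|\le|h+y|+2k$ for $0\le k\le1$ and real $y$. Also $\int k(f)\,dm\le r+\|f\|_1/r$. Hence
$$\int|h+A'\Theta(f)|\,dm\le\int|h+A'f|\,dm+2r+\frac2r\|f\|_1+2C_0\|f\|_1.$$
Apply this to $f_n$ with $r_n=\|f_n\|_1^{1/2}+1/n$. The truncated functions tend to $0$ uniformly, and $\|(A'-A)g\|\le2\alpha\|g\|$. So (L) for $m$ gives (2.6).

Step 2. *Splitting*: Let $B\subset E\times U$ be Borel and $0<\varepsilon<1$. We claim that there is $\theta$ with $\|\theta-I_B\|_1\le\varepsilon$ such that $\theta\varphi$ and $(1-\theta)\varphi$ are admissible.

Let $h=2I_B-1$. By (2.6) there is $C<\infty$ such that the seminorm
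$$\mathsf n(g)=\inf_{f\in\mathscr D}\big(\|g+A'f\|_1+C\|f\|_1\big),\qquad g\in L^1(m),$$
satisfies $\mathsf n(h)\ge|m|-\varepsilon$. Otherwise the choices $C=n$ would produce a sequence contradicting (2.6).

By the Hahn–Banach theorem there is a linear functional, dominated by $\mathsf n$, which equals $\mathsf n(h)$ at $h$. Since $\mathsf n\le\|\cdot\|_1$, it is given by a function $\eta$ with $|\eta|\le1$. Then
$$\Big|\int\eta A'f\,dm\Big|\le C\|f\|_1,\qquad\|\eta-h\|_1=\int(1-\eta h)\,dm\le\varepsilon.$$
The function $\theta=\frac12(1+(1-\varepsilon)\eta)$ has the required properties.

Step 3. *Adding labels to the state*: Let $B_1,B_2,\dots$ list a countable family generating the Borel sets of $E\times U$, with each member repeated infinitely often. We define admissible functions $\varphi_w$ for finite binary words $w$, starting from $\varphi_\emptyset=1$. If $w$ has length $k-1$, Step 2 gives
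$$\varphi_{w1}=\theta_w\varphi_w,\qquad\varphi_{w0}=(1-\theta_w)\varphi_w,\qquad\int|\theta_w-I_{B_k}|\varphi_w\,d\mu\le4^{-k}.$$
Choose the functions in (2.5) so that $\psi_\emptyset=0$ and $\psi_w=\psi_{w0}+\psi_{w1}$.

Let $S=E\times U\times\{0,1\}^{\mathbb N}$, with points $(x,u,i)$. Let $\hat\mu\in\mathscr P(S)$ have marginal $\mu$ and give the cylinder $[w]$ conditional probability $\varphi_w(x,u)$. Then
$$\hat\mu\{i_k\ne I_{B_k}(x,u)\}\le2^{-k}.\tag{2.26}$$
Let $\hat{\mathscr D}$ be the algebra spanned by the functions $f(x)I_{[w]}(i)$, $f\in\mathscr D$. By (2.26), each $I_{B_k}$ is an $L^1(\hat\mu)$-limit of coordinates $i_j$. Hence $\hat{\mathscr D}$ generates the Borel sets of $S$ modulo null sets, and it is dense in $L^1(\hat\mu)$.

Step 4. *Dynamics for the labels*: Let $\mathbb E_x$ denote expectation for the law of $i$ given $x$. This law gives $[w]$ the mass $p_w(x)=\int\varphi_w(x,u)\,v(x,du)$, which is bounded away from zero. Put
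$$N_k(x,i)=\frac{\psi_w(x)}{p_w(x)},\qquad w=(i_1,\dots,i_k).$$
For each $x$ this is a martingale under $\mathbb E_x$, with $N_0=0$. Let $r_k=N_k-N_{k-1}$ and $C_k=\|r_k\|<\infty$. For $g$ depending on finitely many coordinates of $i$, define
$$Q_xg=\sum_{k\ge1}(C_k+r_k)\big(\mathbb E_x[g\mid i_1,\dots,i_{k-1}]-g\big).$$
The sum is finite, and each term is a jump generator with a bounded nonnegative rate. If $g$ depends only on $i_1,\dots,i_n$, then
$$\mathbb E_x[Q_xg]=-\sum_{k\le n}\mathbb E_x[r_kg]=-\mathbb E_x[N_ng].$$
In particular $\mathbb E_x[Q_xI_{[w]}]=-\psi_w(x)$.

For $F\in\hat{\mathscr D}$ let
$$\hat AF(x,u,i)=[AF(\cdot,i)](x,u)+[Q_xF(x,\cdot)](i).$$
This operator annihilates constants and has nonnegative carré du champ. For $F=fI_{[w]}$, (2.5) gives
$$\int\hat AF\,d\hat\mu=\int\varphi_w(Af-A'f)\,d\mu=\alpha\Big(\int F\,d\hat\mu-\int F\,d\hat\nu\Big).$$
Here $\hat\nu$ is the product of $\nu$, a point mass on $U$ and the $i$-marginal of $\hat\mu$. If $\alpha=0$, the right side is zero.

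Theorem 2.1 now shows that $\hat\mu$ is attained by a process $(X(\cdot),u(\cdot),i(\cdot))$. Since $\hat Af=Af$ for $f\in\mathscr D$, the pair $(X(\cdot),u(\cdot))$ attains $\mu$. □

### 2.3. *The finite-horizon problem.*

As in Bhatt and Borkar (1996), we reduce this problem to a discounted one. Let $E^T=([0,T)\times E)\cup\{\Delta\}$, with $\Delta$ isolated. Let $\mathscr D^T$ be spanned by the constants and the products $g(t)f(x)$ occurring in (1.3), the latter extended by $0$ at $\Delta$. Put $A^T=\partial_t+A$ off $\Delta$ and $A^T=0$ at $\Delta$. Conditions 1 and 2 hold for $A^T$.

Suppose $\mu(\cdot)$ solves (1.3), and fix $u_0\in U$. Replacing $g$ by $e^{-t}g$ shows that
$$\mu^T=I_{[0,T)}(t)e^{-t}dt\,\mu(t)+e^{-T}\delta_{(\Delta,u_0)}$$
solves (1.2) for $A^T$, with $\alpha=1$ and initial law $\delta_0\otimes\nu$.

LEMMA 2.3. *If $\mu^T$ is attained, then so is $\mu(\cdot)$.*

PROOF. Let $(\tau(\cdot),X(\cdot),u(\cdot))$ attain $\mu^T$, with $\tau=T$ and $X$ equal to a fixed point of $E$ at $\Delta$. Approximation by sums of products gives
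$$\mathbb E\int_0^\infty(\partial_t+\partial_\tau)G(t,\tau(t))\,dt=-G(0,0),\qquad G\in C_c^1([0,\infty)\times[0,T)).$$
Take $G=\chi(t)k(\tau-t)$. Here $\chi$ is supported in $[0,T-\varepsilon)$ and $k$ in $[-\varepsilon,\varepsilon]$, with $k(0)=1$ and $k<1$ elsewhere. We get $\mathbb Ek(\tau(t)-t)=1$ for a.a. $t<T-\varepsilon$. Hence $\tau(t)=t$ a.s. for a.a. $t<T$.

Since $\mu^T$ gives $\Delta$ the mass $e^{-T}$, the process is at $\Delta$ for a.a. $t>T$. Therefore $\mathscr L(X(t),u(t))=\mu(t)$ for a.a. $t<T$. The martingale property on $[0,T)$ follows by taking $g=1$ on $[0,T-1/j]$, $j\ge1$. □

## 3. Existence of ordinary controls.

### 3.1. *Controls dominated by the noise.*

CONDITION 3. There are a linear map $A_0$ from $\mathscr D$ to the Borel functions on $E$, and a finite Borel function $\kappa$ on $E\times U$, such that
$$|Af(x,u)-A_0f(x)|\le\kappa(x,u)\big(\Gamma f(x,u)^{1/2}+\|f\|\big),\qquad f\in\mathscr D.$$

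No integrability of $\kappa$ is required. The condition holds in Example 2 if $m(x,u)-m(x,u_0)$ lies in the range of $\sigma(x)$ for a fixed $u_0$ and all $x,u$. The added jumps contribute only to the term $\|f\|$. It also holds in Example 3 of Bhatt and Borkar (1996) if, in their notation, the range of $B$ lies in that of $Q^{1/2}$.

THEOREM 3.1. *Under Conditions 1–3, every solution of (1.1), (1.2) or (1.3) is attained.*

PROOF. Condition 3 passes from $A$ to $A^T$. By Theorem 2.2 and Lemma 2.3, it suffices to prove (L) for every $\mu\in\mathscr S$.

Let $\|f_n\|\to0$. We may assume that $\|Af_n\|_1$ is bounded. Then (1.2), applied to $f_n^2$, gives $\int\Gamma f_n\,d\mu\to0$. So on $G=\{\kappa\le K\}$, for any $K<\infty$,
$$\int_G|Af_n-A_0f_n|\,d\mu\to0.\tag{3.1}$$
Let $\eta=\operatorname{sign}h$. Let $\eta_G(x)$ be the mean of $\eta$ under $v(x,\cdot)$ conditioned on $G$, or $0$ if $G$ has conditional probability zero. By Theorem 2.1, $\mu_1$ is attained for $\overline A$. Lemma 2.2 therefore provides a function $\psi$ on $E$ with
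$$|\psi|\le1,\qquad\int|\psi-\eta_G|\,d\mu_1<\varepsilon,\qquad\int\psi\overline Af_n\,d\mu_1\to0.$$

Put $s=\operatorname{sign}(\psi-\eta_G)$ and $\theta=|\psi-\eta_G|/(1-s\eta_G)\in[0,1]$, with $0/0=0$. Define $\varphi=(1-\theta)\eta+\theta s$ on $G$ and $\varphi=\psi$ off $G$. Then
$$|\varphi|\le1,\qquad\int(\varphi-\psi)\,v(x,du)=0,\qquad\int_G|\varphi-\eta|\,d\mu<\varepsilon.$$
By (3.1),
$$\int\varphi Af_n\,d\mu=\int\psi\overline Af_n\,d\mu_1+\int_G(\varphi-\psi)(Af_n-A_0f_n)\,d\mu\to0.$$
Thus the left side of (L) is at least $\int\varphi h\,d\mu$. Let $\varepsilon\to0$ and $K\to\infty$. □

### 3.2. *Diffusions with controlled covariance.*

Let $A$ be as in Example 1. When the control changes the covariance, its effect is of second order and Condition 3 fails in general. We prove (L) by a different argument, which uses two published results.

(a) Let $m_1$ be a positive Radon measure on an open cylinder in $\mathbb R^{1+d}$, and let $\bar a\in L^1_{\rm loc}(m_1)$ be nonnegative definite. Suppose that
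$$\int(\partial_tf+\bar a:D^2f)\,dm_1\le C(\|f\|+\|\nabla f\|)$$
for all nonnegative $f\in C_c^\infty$ on the cylinder. Then $(\det\bar a)^{1/(d+1)}m_1$ is absolutely continuous. See Bogachev, Krylov and Röckner (2001), or Theorem 6.3.1 of Bogachev, Krylov, Röckner and Shaposhnikov (2015).

(b) Let $H_0=\rho\,\partial_t-a:D^2$, with constant $\rho>0$ and constant positive definite $a$. The Fourier multipliers $\partial_j\partial_kH_0^{-1}$ are of weak type $(1,1)$ on $\mathbb R^{1+d}$. See Fabes and Rivière (1966).

LEMMA 3.1. *Let $O$ be the product of an open interval and $\mathbb R^d$, and put $L=\partial_t+A$. Let $m$ be a positive measure on $O\times U$ for which $1+|a|+|b|$ is integrable over $K\times U$ for each compact $K\subset O$. Assume that:*

(i) *there is a signed Radon measure $\sigma$ on $O$ with $\int Lf\,dm=\int f\,d\sigma$ for $f\in C_c^\infty(O)$;*

(ii) *the conditional mean $\bar a(t,x)$ of $a$ under $m$ is almost everywhere nonsingular.*

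*Then, for $h\in L^1(m)$ and $f_n\in C^\infty(O)$ with $\|f_n\|\to0$,*
$$\liminf_n\int|h+Lf_n|\,dm\ge\int|h|\,dm.$$

PROOF. We may pass to subsequences freely, and we may assume that $\int|Lf_n|\,dm$ is bounded.

Step 1. *Localization and smoothing*: Let $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$. Apply (i) to $\chi^2f_n^2$ and use the Cauchy–Schwarz inequality on the cross term. This gives $\int\chi^2\,a\nabla f_n\cdot\nabla f_n\,dm\to0$. Consequently
$$L(\chi^2f_n)-\chi^2Lf_n=f_nL(\chi^2)+4\chi\,a\nabla\chi\cdot\nabla f_n\to0\quad\text{in }L^1(m).$$
It thus suffices to prove the claim for $\chi^2h$ and $\chi^2f_n$, and then to let $\chi\uparrow1$. So we assume $f_n\in C_c^\infty(\Omega)$, where $\Omega$ is a fixed cylinder over a ball, with compact closure in $O$.

By (i), (ii) and (a), the projection of $m$ on $O$ is absolutely continuous. Let $B_+=\{h\ge0\}$ and $B_-=\{h<0\}$. Let $\rho_\pm,a_\pm,b_\pm\in L^1_{\rm loc}(O)$ be the densities of the projections of $m$, $am$, $bm$ restricted to $B_\pm$. Then $a_++a_-$ is positive definite a.e. on $\{\rho_++\rho_->0\}$. Put
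$$P_\pm=\rho_\pm\partial_t+a_\pm:D^2+b_\pm\cdot\nabla.$$
Mollify these coefficients and $\sigma$ at a scale $\varepsilon_n\to0$, and then add $\varepsilon_n$ to $\rho_\pm$ and $\varepsilon_nI$ to $a_\pm$. Denote the results by a superscript $n$. Choose $\varepsilon_n$ so small that
$$\int_\Omega|(P^n_\pm-P_\pm)f_n|\to0.\tag{3.2}$$
By (i), the formal adjoints satisfy $(P^n_++P^n_-)^*1=\sigma^n$ on $\Omega$. The sequence $\sigma^n$ is bounded in $L^1(\Omega)$. Finally, choose $\lambda_n\to\infty$ with $\lambda_n\|f_n\|\to0$.

Step 2. *An auxiliary system*: We construct $p_n,q_n:\Omega\to[0,1]$ such that $\int_\Omega p_nq_n\to0$ and, for all $f\in C_c^\infty(\Omega)$,
$$\int\big[(1-p_n)P^n_+f+q_nP^n_-f\big]=\int f\big[\lambda_n(\rho^n_-q_n-\rho^n_+p_n)+\sigma^nq_n\big].\tag{3.3}$$
Fix $n$ and omit it from the notation. Let $s_\pm=P_\pm^*1$, so that $s_++s_-=\sigma$. Write $P_\pm^*\theta=s_\pm\theta+P^\circ_\pm\theta$. The operators $P^\circ_\pm$ are smooth and uniformly parabolic on $\Omega$, and have no term of order zero. For $N\ge\sup_\Omega|s_+|$ and $k>0$, consider the system $-P^\circ_\pm\theta_\pm=F_\pm$, where
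$$\begin{aligned}F_+&=\lambda\rho_+(1-\theta_+)+k(1-\theta_+)\theta_-+N(\theta_--\theta_+),\\F_-&=-\lambda\rho_-\theta_--k(1-\theta_+)\theta_-+(N+s_+)(\theta_+-\theta_-).\end{aligned}$$

We solve it by monotone iteration [cf. Sattinger (1972)]. For large $\Lambda$, both functions $\Lambda\theta_\pm+F_\pm$ are nondecreasing in each of $\theta_+$ and $\theta_-$ on $[0,1]^2$. Their values lie in $[0,\Lambda]$, because $F_\pm(0,0)\ge0\ge F_\pm(1,1)$. Starting from $\theta^0_\pm=0$, solve the linear problems
$$(\Lambda-P^\circ_\pm)\theta_\pm^{j+1}=\Lambda\theta^j_\pm+F_\pm(\theta^j_+,\theta^j_-)$$
with zero data on the parabolic boundary. By the maximum principle the iterates increase and stay in $[0,1]$. Their limit solves the system in the sense of distributions.

Put $p=1-\theta_+$ and $q=\theta_-$. Adding the two equations gives
$$P_+^*\theta_++P_-^*\theta_-=\lambda(\rho_-q-\rho_+p)+\sigma q,$$
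which is (3.3). Testing the second equation against a nonnegative $\chi\in C_c^\infty(\Omega)$ shows that $k\int\chi pq$ is bounded independently of $k$. Since $pq\le1$, we have $\int_\Omega pq\le1/n$ for large $k$.

Step 3. *Freezing the coefficients*: Along a subsequence, $p_n\to p$ and $q_n\to q$ weak* in $L^\infty(\Omega)$. Dividing (3.3) by $\lambda_n$ and passing to the limit gives
$$\rho_+p=\rho_-q\quad\text{a.e.}\tag{3.4}$$
We shall show that $p+q=0$ a.e. on $\{\rho_+\rho_->0\}$. The argument is one of compensated compactness [Tartar (1979)]. Errors that are small only in $L^1$ are handled by weak-type bounds, as in De Philippis and Rindler (2016).

Let $y_0\in\Omega$ be a Lebesgue point of $\rho_\pm$, $a_\pm$ and $(p+q)^2$. Denote values at $y_0$ by a superscript $0$. Suppose that $\rho^0_+,\rho^0_->0$ and that $a^0=a^0_++a^0_-$ is positive definite, and put $\rho^0=\rho^0_++\rho^0_-$.

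Given $\omega>0$, let $Q\subset\Omega$ be any ball centered at $y_0$ on which the mean of $\sum_\pm(|\rho_\pm-\rho^0_\pm|+|a_\pm-a^0_\pm|)$ is less than $\omega$. Let $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$. Below, $C$ depends only on $d$ and the values at $y_0$. Put
$$H_\pm=\rho^0_\pm(\lambda_n+\partial_t)-a^0_\pm:D^2.$$
Replace $f$ by $\chi f$ in (3.3), and write each of $\rho^n_\pm$, $a^n_\pm$ as its frozen value plus a remainder. We obtain, on $\mathbb R^{1+d}$,
$$H_-(\chi q_n)-H_+(\chi p_n)=\lambda_ne_0+\partial_te_1+\sum_{j,k}\partial_j\partial_ke_{jk}+g_0+\sum_j\partial_jg_j.\tag{3.5}$$
The functions $e$ and $g$ depend on $n$, and each is bounded and supported in $Q$.

Each $e$ is a sum of remainders multiplied by functions bounded by $1$. So $\|e\|_{L^1}\le C\omega|Q|$ for large $n$. The functions $g$ collect the terms containing $b^n_\pm$, $\sigma^n$ or a derivative of $\chi$. This includes the frozen part of $\int P^n_+(\chi f)$, after integration by parts. They are bounded in $L^1$ uniformly in $n$.

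Let $H=H_++H_-=\rho^0\lambda_n+H_0$, where $H_0=\rho^0\partial_t-a^0:D^2$. Its inverse is convolution with $e^{-\lambda_nt}$ times a heat kernel. On $L^1$, therefore, $\lambda_nH^{-1}$ has norm at most $C$, and $\partial_jH^{-1}$ has norm at most $C\lambda_n^{-1/2}$. By (b), the operators
$$\partial_j\partial_kH^{-1}=\partial_j\partial_kH_0^{-1}(I-\rho^0\lambda_nH^{-1}),\qquad\rho^0\partial_tH^{-1}=I-\rho^0\lambda_nH^{-1}+a^0:D^2H^{-1}$$
are of weak type $(1,1)$, uniformly in $n$. Put
$$M_\pm=H_\pm H^{-1},\qquad R_n=M_-(\chi q_n)-M_+(\chi p_n).$$
Applying $H^{-1}$ to (3.5) gives, for large $n$,
$$|\{|R_n|>s\}|\le C\omega|Q|/s,\qquad s>0.\tag{3.6}$$

Step 4. *Positivity of the symbols*: The symbols of $H_\pm$ are $z_\pm=\rho^0_\pm(\lambda_n+i\tau)+a^0_\pm\xi\cdot\xi$. They satisfy
$$\operatorname{Re}(z_+\bar z_-)=(\operatorname{Re}z_+)(\operatorname{Re}z_-)+\rho^0_+\rho^0_-\tau^2\ge0.$$
Hence the symbols $\hat M_\pm=z_\pm/(z_++z_-)$ satisfy $|\hat M_\pm|\le1$ and $\operatorname{Re}(\hat M_+\overline{\hat M_-})\ge0$. They converge pointwise to $\rho^0_\pm/\rho^0$.

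In particular $\|R_n\|_{L^2}\le2|Q|^{1/2}$. Together with (3.6) at $s=\omega^{1/3}$, this gives
$$\int_Q|R_n|\le s|Q|+2|Q|^{1/2}\,|\{|R_n|>s\}|^{1/2}\le C\omega^{1/3}|Q|.$$

Let $Y_n=\chi(p_n+q_n)$. Since $M_++M_-=I$, we have $M_+Y_n=\chi q_n-R_n$ and $M_-Y_n=\chi p_n+R_n$. By Plancherel's theorem,
$$\int\operatorname{Re}(\hat M_+\overline{\hat M_-})\,|\hat Y_n|^2=\int(\chi q_n-R_n)(\chi p_n+R_n)\le\int_\Omega p_nq_n+\int_Q|R_n|.$$
The transforms $\hat Y_n$ converge pointwise to the transform of $\chi(p+q)$. Fatou's lemma yields
$$\frac{\rho^0_+\rho^0_-}{(\rho^0)^2}\int\chi^2(p+q)^2\le C\omega^{1/3}|Q|.$$
Let $\chi\uparrow I_Q$, divide by $|Q|$, shrink $Q$, and finally let $\omega\to0$. We get $(p+q)(y_0)=0$. With (3.4), this shows that $\rho_+p=\rho_-q=0$ a.e. Thus
$$\int_\Omega(\rho_+p_n+\rho_-q_n)\to0.\tag{3.7}$$

Step 5. *Conclusion*: Over $\Omega$, let $\eta_n=1-2p_n$ on $B_+$ and $\eta_n=2q_n-1$ on $B_-$. Elsewhere let $\eta_n=\operatorname{sign}h$. Then $|\eta_n|\le1$, and $\eta_n-\operatorname{sign}h\to0$ in $L^1(m)$ by (3.7). Moreover,
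$$\int\eta_nLf_n\,dm=2\int\big[(1-p_n)P_+f_n+q_nP_-f_n\big]-\int f_n\,d\sigma\to0,$$
by (3.2), (3.3) and the choice of $\lambda_n$. Therefore
$$\int|h+Lf_n|\,dm\ge\int\eta_n(h+Lf_n)\,dm\to\int|h|\,dm.\qquad\square$$

THEOREM 3.2. *Let $A$ be as in Example 1.*

(i) *A solution $\mu$ of (1.1) or (1.2) is attained if $\int a(x,u)\,v(x,du)$ is nonsingular for $\mu_1$-a.a. $x$.*

(ii) *A solution $\mu(\cdot)$ of (1.3) is attained if the conditional mean of $a$ given $(t,x)$, under $\mu(t)\,dt$, is almost everywhere nonsingular.*

*In particular, if every $a(x,u)$ is positive definite, then all solutions of the three equations are attained.*

PROOF. The nonsingularity hypothesis is unaffected by a density that is bounded and bounded away from zero.

For (i), let $\mu'\in\mathscr S(\mu)$. Apply Lemma 3.1 to $m=dt\otimes\mu'$ on $(0,1)\times\mathbb R^d\times U$, with $h$ and $f_n$ independent of $t$. Hypothesis (i) of the lemma follows from (1.2) for $\mu'$. Thus $\mu'$ has property (L), and Theorem 2.2 applies.

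For (ii), let $\mu'\in\mathscr S(\mu^T)$, and let $m$ be its restriction to $(0,T)\times\mathbb R^d\times U$. The equation for $\mu'$ extends from sums of products to all smooth test functions with compact support in $(0,T)\times\mathbb R^d$. The rest of $\mu'$ is carried by $\Delta$, where $A^T$ vanishes. So Lemma 3.1 gives (L) for $\mu'$. Now use Theorem 2.2 for $A^T$, and Lemma 2.3. □

Taking the coefficients themselves as the control gives the following.

COROLLARY 3.1. *Let $\mu(t)$, $0\le t<T$, be a measurable family of laws of triples $(x,b,a)$, with $x,b\in\mathbb R^d$ and $a$ symmetric nonnegative definite. Assume that*
$$\int_0^T\!\!\int(|a|+|b|)\,d\mu(t)\,dt<\infty$$
*and that the conditional mean of $a$ given $(t,x)$ is almost everywhere nonsingular. Then there is a continuous Itô process*
$$dX(t)=b(t)\,dt+(2a(t))^{1/2}dW(t),\qquad\mathscr L(X(0))=\nu,$$
*with $\mathscr L(X(t),b(t),a(t))=\mu(t)$ for a.a. $t$ if and only if (1.3) holds for $Af=a:D^2f+b\cdot\nabla f$.*

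PROOF. Necessity is Itô's formula. Conversely, take the solution given by Theorem 3.2(ii), and augment its filtration in the usual way.

For $f\in C_c^\infty$, martingale regularization gives an r.c.l.l. process $Y$ equal to $f(X)$ at a.a. times. The martingale identities for $f$ and $f^2$ show that $Y(0)=f(X(0))$. Those for $f,\dots,f^4$ give
$$\mathbb E(Y(t)-Y(s))^4=\mathbb E\int_s^t\big[4(Y(r)-Y(s))^3Af+6(Y(r)-Y(s))^2\Gamma f\big]dr.$$
Sum over partitions with mesh tending to zero. The right side tends to zero by dominated convergence, so $Y$ has no jumps. Using countably many $f$, we obtain a process, equal to $X$ at a.a. times, which is continuous in $\mathbb R^d\cup\{\infty\}$.

Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near $0$. By optional stopping, the probability of reaching $\infty$ is at most
$$\int(1-\chi_R)\,d\nu+\int_0^T\!\!\int|A\chi_R|\,d\mu(t)\,dt,$$
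which tends to zero as $R\to\infty$. We thus have a continuous $\mathbb R^d$-valued solution of the martingale problem. The usual representation theorem supplies $W$ on an extension of the probability space. □

REMARK 3.1. The range condition of Section 3.1 is sharp for $dX=b(u)\,dt+\sigma\,dW$ with a constant matrix $\sigma$. Indeed, all solutions of (1.3) are attained if and only if $b(u)-b(u')$ lies in the range of $\sigma$ for all $u,u'$.

Sufficiency is Theorem 3.1. For necessity, suppose that $\sigma^*\ell=0$ and $\ell\cdot b(u)\ne\ell\cdot b(u')$. Put $\bar b=\frac12(b(u)+b(u'))$. Then
$$\mu(t)=\mathscr L(\bar bt+\sigma W(t))\otimes\tfrac12(\delta_u+\delta_{u'})$$
solves (1.3) with $\nu=\delta_0$. If it were attained, the preceding proof would give a continuous version with $\int_0^t\ell\cdot b(u(s))\,ds=\ell\cdot X(t)=t\,\ell\cdot\bar b$. Hence $\ell\cdot b(u(s))=\ell\cdot\bar b$ a.e., which is impossible for a control taking only the values $u$ and $u'$.

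REMARK 3.2. Suppose that Condition 3 holds, or that $a$ is everywhere positive definite in Example 1. Then ordinary and relaxed controls have the same occupation measures, among those for which every $Af$ is integrable. So an ordinary optimal control exists in this class whenever a relaxed one does, for any cost and any constraints expressed through the occupation measure. The cost may be nonlinear, and there may be infinitely many constraints.

## 4. Open problems.

1. Theorem 2.2 concerns the whole class $\mathscr S(\mu)$. Find an analytic condition on $\mu$ alone that is necessary and sufficient for it to be attained.
2. Extend Theorem 3.2 to controlled covariances whose conditional mean is singular, and to controlled Lévy measures of infinite mass.
3. Decide when $(X(\cdot),u(\cdot))$ can also be taken to be a time-homogeneous Markov process. The questions on Markov solutions in Section 5 of Bhatt and Borkar (1996) are not settled here.
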